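# Limits of pivotal inference for the quantile density function

Claude

*Autonomous unpublished manuscript*

**Abstract.** For quantile densities whose logarithm has a derivative bounded by a known constant, I determine how close to distribution-free the error of an estimator can be. The bounds are worst-case over this class, and randomized estimators are allowed. If the uniform relative error is $w$, with $C(\log n/n)^{1/3}\le w=o(n^{-1/4})$, the smallest uniform distance between the error process and a distribution-free process has exact order $\log(1/(nw^4))/(nw^2)$. Hence, for bandwidths $h=n^{-\gamma}$ with $1/3<\gamma<1/2$, no equally accurate estimator reduces the order of the term $n^{1/2}h^{3/2}$ in the expansion of Franguridi (2022). If $n^{1/4}w\to\infty$, the distance can be made zero with probability tending to one. In the first range, the least coverage error over confidence bands of all shapes has exact order $\log n/(nw^3)$, with any method of calibration allowed.

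## 1 Introduction

The quantile density $q=(F^{-1})'$ of a distribution $F$ governs the sampling variability of its quantiles. It is usually estimated by smoothing the spacings of the sample (Siddiqui, 1960; Bloch and Gastwirth, 1968; Falk, 1986). More recent proposals use wavelets (Chesneau et al., 2016) and local polynomials (Jacobsen and Neumeyer, 2026).

The relative error of a smoothed-spacings estimator is nearly *pivotal*: its law hardly depends on $F$. Franguridi (2022) bases uniform inference on this property. He shows that the studentized error $Z$ of his bias-corrected kernel quantile density estimator (BC-KQD), with bandwidth $h$, satisfies
$$
Z=-\mathbb G_n+O_{a.s.}\Big(n^{1/2}h^{3/2}+h\log h^{-1}+h^{-1/2}n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}\Big)\tag{1}
$$
uniformly on $[0,1]$, where the law of $\mathbb G_n$ is known. Critical values can then be simulated from uniform pseudo-samples. The resulting bands are asymptotically exact when $h$ lies, up to logarithms, between $n^{-1/2}$ and $n^{-1/3}$. Following Chernozhukov et al. (2014), he notes that these undersmoothed bands give up some width in return for exactness.

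I ask whether a different estimator, pivot or source of critical values could do better. There are three findings, all for the class in which $(\log q)'$ is bounded by a constant.

1. For estimators with uniform relative error $w$, from a large multiple of the minimax rate $(\log n/n)^{1/3}$ up to $o(n^{-1/4})$, the best remainder in a pivotal expansion has order $\log(1/(nw^4))/(nw^2)$. For $h=n^{-\gamma}$, $1/3<\gamma<1/2$, the first term in (1) is therefore optimal among all equally accurate estimators. A change of pivot removes the other two terms.
2. If $n^{1/4}w\to\infty$, there is a randomized estimator whose entire error process *equals* a pivot with probability tending to one.
3. Bands of all shapes can be made asymptotically exact if and only if $w/(\log n/n)^{1/3}\to\infty$. Pointwise intervals can be made asymptotically exact at the minimax rate. Intervals for all linear functionals of $\log q$ require $n^{1/4}w\to\infty$.

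The closest earlier lower bounds concern bias and variance (Low, 1995; Derumigny and Schmidt-Hieber, 2023). My pointwise lower bound is a distributional version of that trade-off. The bound for linear functionals is related to the obstruction to the plug-in property found by Bickel and Ritov (2003). The logarithmic factors in the uniform results need different arguments. Minimax coverage error goes back to Hall and Jing (1995), and Calonico et al. (2022) characterize it for pointwise Wald intervals based on local polynomial regression. I do not know of earlier sharp bounds on pivotal approximation of the error process that range over all estimators of a given accuracy.

Several tools are borrowed: the second moment calculation for sparse mixtures (Ingster, 1997), the comparison of estimators across bandwidths (Lepski, 1990), the use of noise to hide a shift of a function (Hall et al., 2013), and the squared cosine density of least Fisher information (Bickel, 1981).

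Section 2 gives the definitions. Section 3 treats pivotal expansions, Section 4 treats confidence sets, and Section 5 discusses the scope of the results. The Appendix contains the proofs.

## 2 Setup and pivotal approximations

Let $X_1,\dots,X_n$ be independent with distribution $F$. Write $U_i=F(X_i)$ and $g=\log q$, and let $\|\cdot\|$ be the supremum norm on $[0,1]$. Fix $L>0$ and $\alpha\in(0,1/4)$.

**Assumption 1 (Data generating process).** $F$ is supported on a compact interval, on which it has a positive, continuously differentiable density $f$. Moreover, $\|g'\|\le L$.

Call this class $\mathcal F$. Each distribution allowed by Franguridi (2022) belongs to $\mathcal F$ for some $L$. The subscript $0$ refers to the uniform distribution on $[0,1]$, for which $g=0$.

**Assumption 2 (Kernel function).** $K$ is an even probability density of bounded variation that vanishes outside $[-1/2,1/2]$.

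With $K_h=h^{-1}K(\cdot/h)$ and $h\le1$, the BC-KQD is
$$
\hat q^{bc}_h(u)=\frac1{\psi_h(u)}\sum_{i=1}^{n-1}K_h\Big(u-\frac in\Big)\big(X_{(i+1)}-X_{(i)}\big),\qquad \psi_h(u)=\int_0^1K_h(u-z)\,dz\in[\tfrac12,1].
$$

An *estimator* is any positive process $\hat q$ on $[0,1]$ computed from the sample and, possibly, independent random numbers. Its *error* is $D=\log\hat q-g$. It has *half-width* $w$ if
$$
\mathbb P_F(\|D\|\le w)\ge1-\alpha\quad\text{for all }F\in\mathcal F,
$$
that is, if $[\hat qe^{-w},\hat qe^{w}]$ is a valid confidence band. For sequences, this is required for all large $n$. The studentized error in (1) is $Z=\sqrt{nh}\,\psi_h\,(e^D-1)$, and I use this definition for every estimator.

A *pivot* is a real process $\xi$ on $[0,1]$ whose law does not depend on $F$. For each $F$, it is defined jointly with the sample and the estimator, on an enlarged probability space if necessary. Its construction may involve $F$, as that of $\mathbb G_n$ does through the $U_i$.

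All suprema are assumed measurable. Positive constants $c,C$ depend only on $L$, $\alpha$ and $K$ unless stated otherwise, and $\asymp$ denotes equality up to such constants. Put $\rho_n=(\log n/n)^{1/3}$.

## 3 Optimal remainder of a pivotal expansion

Define
$$
r_n(w)=\frac1{nw^2}\log\frac1{nw^4}.
$$

**Theorem 1 (Optimal remainder).** *There are constants $c,C$ such that the following hold for every sequence $w=w_n$.*

*(i) If $\rho_n\le w=o(n^{-1/4})$, then every estimator with half-width $w$ and every pivot satisfy*
$$
\liminf_{n\to\infty}\ \sup_{F\in\mathcal F}\mathbb P_F\big(\|D-\xi\|>c\,r_n(w)\big)\ge\tfrac12-\alpha .
$$

*(ii) If $C\rho_n\le w=o(n^{-1/4})$, then some randomized estimator with half-width $w$ and some pivot satisfy*
$$
\sup_{F\in\mathcal F}\mathbb P_F\big(\|D-\xi\|>C\,r_n(w)\big)\to0 .
$$

*(iii) If $w\ge n^{-1/4}$, then some randomized estimator with half-width $w$ and some pivot satisfy, for large $n$,*
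$$
\sup_{F\in\mathcal F}\mathbb P_F(D\ne\xi)\le\frac C{n^{1/4}w}.
$$

*In (ii) and (iii), the estimator has continuous paths, and the law of $\xi$ is the law of $D$ under the uniform distribution.*

Taking $w=\rho_n$ and $\xi=0$ in (i) shows that no estimator has half-width $o(\rho_n)$. Together with (ii), this confirms that $\rho_n$ is the minimax rate.

Let $Z^U$ denote the studentized error of the BC-KQD computed from $U_1,\dots,U_n$. It is a pivot.

**Corollary 1 (Optimality of the BC-KQD).** *Let $h=n^{-\gamma}$ with $1/3<\gamma<1/2$.*

*(i) The BC-KQD has half-width $C\sqrt{\log n/(nh)}$, and*
$$
\sup_{F\in\mathcal F}\mathbb P_F\big(\|Z-Z^U\|>Cn^{1/2}h^{3/2}\big)\to0 .
$$

*(ii) For each $A>0$ there is $c=c(A,\gamma,L)>0$ such that every estimator with half-width $A\sqrt{\log n/(nh)}$ and every pivot $Z^*$ satisfy*
$$
\liminf_{n\to\infty}\ \sup_{F\in\mathcal F}\mathbb P_F\big(\|Z-Z^*\|>c\,n^{1/2}h^{3/2}\big)\ge\tfrac12-2\alpha .
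$$

Franguridi (2022) recommends $h=n^{-3/8}$ because it balances the first and third terms of (1). By Corollary 1, the third term is due to the choice of pivot. With the pivot $Z^U$, every exponent in $(1/3,1/2)$ gives an optimal compromise between accuracy and pivotality. The endpoint $\gamma=1/2$ corresponds, up to logarithms, to $w=n^{-1/4}$. Beyond that width, Theorem 1(iii) removes the remainder altogether.

## 4 Width and coverage error of confidence bands

A set $A$ of functions on $[0,1]$ defines the confidence set $\{q:\log(\hat q/q)\in A\}$. Its coverage is $\mu_F(A)=\mathbb P_F(D\in A)$. I consider four families $\mathcal A$ of sets, in which endpoints may be infinite.

- *Points:* $\{d:t_-\le d(u)\le t_+\}$.
- *Bands:* $\{d:t_-(u)\le d(u)\le t_+(u)\text{ for }u\in\mathcal U\}$, with $\mathcal U\subset[0,1]$ finite.
- *Linear functionals:* $\{d:t_-\le\sum_{i\le m}c_id(u_i)\le t_+\}$.
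- *All sets* in the product $\sigma$-field.

The upper bounds for bands do not use the finiteness of $\mathcal U$, so they also cover bands over all of $[0,1]$.

A *calibration* assigns a nominal level $\hat\mu(A)\in[0,1]$ to each $A\in\mathcal A$, and may depend on the data. Pseudo-sample simulation is the choice $\hat\mu=\mu_0$. Simulation of $\mathbb G_n$ and the bootstrap are other choices. The *coverage error* of an estimator and a calibration is
$$
\Delta=\sup_{F\in\mathcal F}\mathbb E_F\sup_{A\in\mathcal A}|\hat\mu(A)-\mu_F(A)| .
$$
For bands, the inner supremum is the distance over rectangles used by Chernozhukov et al. (2017). Let $\Delta^{\rm pt}_n(w)$, $\Delta_n^{\rm band}(w)$, $\Delta_n^{\rm lin}(w)$ and $\Delta_n^{\rm all}(w)$ be the infima of $\Delta$ over all estimators with half-width $w$ and all calibrations, with $\inf\emptyset=1$.

**Theorem 2 (Optimal coverage error).** *Let $n$ be sufficiently large. For $C\rho_n\le w\le n^{-1/4}$,*
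$$
\Delta_n^{\rm pt}(w)\asymp\frac1{nw^3},\qquad \Delta_n^{\rm band}(w)\asymp\frac{\log n}{nw^3}.
$$
*For $w\ge n^{-1/4}$,*
$$
\frac c{n^{1/2}w^2}\le\Delta_n^{\rm lin}(w)\le\Delta_n^{\rm all}(w)\le\frac C{n^{1/4}w}.
$$
*All upper bounds are attained by randomized estimators with pseudo-sample calibration.*

For bands, the estimator that attains the bound is the BC-KQD multiplied by a single random factor. The four infima are nonincreasing in $w$, so Theorem 2 implies the following.

**Corollary 2 (Width needed for exactness).** *We have $\Delta^{\rm pt}_n(C\rho_n)\to0$. We have $\Delta_n^{\rm band}(w_n)\to0$ if and only if $w_n/\rho_n\to\infty$. Each of $\Delta_n^{\rm lin}(w_n)$ and $\Delta_n^{\rm all}(w_n)$ tends to zero if and only if $n^{1/4}w_n\to\infty$.*

The last result compares the unmodified BC-KQD with this benchmark. Its range includes, for large $n$, all bandwidths that Franguridi (2022) allows for inference.

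**Theorem 3 (Coverage error of the BC-KQD).** *Let $n$ be sufficiently large and $C\sqrt{\log n/n}\le h\le(n\log n)^{-1/3}$. The smallest half-width of the BC-KQD is $w\asymp\sqrt{\log n/(nh)}$. With pseudo-sample calibration, its coverage error over bands is*
$$
\Delta\asymp\sqrt{nh^3\log n}\asymp\frac{\log^2n}{nw^3}.
$$

At $h=n^{-3/8}$, this error has order $n^{-1/16}(\log n)^{1/2}$. The best possible order at the same width is $n^{-1/16}(\log n)^{-1/2}$. Exactly one factor of $\log n$ can be gained.

## 5 Conclusion

For $h=n^{-\gamma}$, $1/3<\gamma<1/2$, the BC-KQD is as close to pivotal as its accuracy permits, and its coverage error over bands is one logarithm from optimal. Equality with a pivot becomes possible at widths beyond $n^{-1/4}$.

These statements are worst-case over $\mathcal F$, whereas (1) is stated for a fixed $F$. The randomized estimators show what is attainable, and I have not studied them in finite samples. Finally, the coverage lower bounds concern families of confidence sets. Some such requirement is needed, because one conservative band can be given nearly exact coverage by discarding it at random. I do not determine the best approximation rate for the law of the single statistic $\sup_uZ(u)$. For that statistic, Theorem 3 gives only an upper bound.

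# Appendix

Throughout, $n$ is sufficiently large and $T=\log\hat q$. Under $\mathbb P_0$ we have $D=T$.

## A Proof of Theorem 1 and Corollary 1

### A.1 The lower bound

Fix an even $C^1$ function $\varphi$ supported in $(-1/2,1/2)$, with $\int\varphi=0$, $|\varphi|\le1/2$, $|\varphi'|\le L/4$ and $\kappa=\varphi(0)>0$. For $0<s\le1$, put
$$
M=\lfloor1/s\rfloor,\quad u_i=(i-\tfrac12)s,\quad\varphi_i(t)=s\,\varphi\Big(\frac{t-u_i}s\Big),\quad\delta=\frac{\kappa s}2,\quad\nu^2=ns^3 .
$$
For $\theta\in\{-1,0,1\}^M$, let $f_\theta=1-\sum_i\theta_i\varphi_i$ on $[0,1]$. Since $g'=-(f'/f^2)\circ F^{-1}$, these densities satisfy Assumption 1. Each half of $\varphi_i$ integrates to zero, so $F_\theta(u_i)=u_i$. Therefore
$$
g_\theta(u_i)=-\log(1-\theta_i\kappa s)\quad\begin{cases}\ge2\delta,&\theta_i=1,\\=0,&\theta_i=0,\\\le-\delta,&\theta_i=-1.\end{cases}\tag{2}
$$

Write $\mathbb P_S$ when $\theta$ is the indicator of $S\subset\{1,\dots,M\}$. The $\varphi_i$ have disjoint supports, so
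$$
\frac{d\mathbb P_S}{d\mathbb P_0}=\prod_{i\in S}\Lambda_i,\qquad\Lambda_i=\prod_{j=1}^n\big(1-\varphi_i(X_j)\big).\tag{3}
$$
Let $\bar{\mathbb P}$ be the mixture of the $\mathbb P_S$ when $S$ contains each index independently with probability $p$.

**Lemma 1.** *We have*

*(a)* $\mathbb E_0(\Lambda_i-1)^2\le\nu^2e^{\nu^2}$;

*(b)* $\mathbb E_0(d\bar{\mathbb P}/d\mathbb P_0)^2\le\exp(Mp^2\nu^2e^{\nu^2})$;

*(c)* $\mathbb P_0(\log\Lambda_i>4\nu\sqrt t)\le e^{-8t}$ *for* $0<t\le ns$.

*Proof.* For two subsets $S,S'$,
$$
\mathbb E_0\Big[\frac{d\mathbb P_S}{d\mathbb P_0}\frac{d\mathbb P_{S'}}{d\mathbb P_0}\Big]=\Big(1+|S\cap S'|\int\varphi_1^2\Big)^n\le e^{\nu^2|S\cap S'|}.
$$
Taking $S=S'=\{i\}$ gives (a). For independent random sets, $|S\cap S'|$ is binomial with parameters $M$ and $p^2$, which gives (b).

For (c), note that $\log\Lambda_i\le-\sum_j\varphi_i(X_j)$. The summands are centered and bounded by $s/2$, with total variance at most $\nu^2/4$. Since $4s\nu\sqrt t\le4\nu^2$, Bernstein's inequality gives the bound $\exp(-16\nu^2t/(2\nu^2))$. ∎

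The proof of Theorem 1(i) uses a statistic that measures how much of the exponentially weighted error falls on $S$. The estimator cannot locate $S$ well, so this share drops when $g$ is raised on $S$. For a pivot, the law of the share cannot change.

**Choice of parameters.** Let $B=1/(nw^4)\to\infty$ and $b=\log B\le\log n$. Fix $a$ by $4\sqrt a=\kappa/128$, and set
$$
s=\frac{ab}{nw^2},\qquad x=\frac sw,\qquad p=B^{-3/4},\qquad\lambda=\frac b{16w},\qquad\eta=4\nu\sqrt b .
$$
Since $w\ge\rho_n$, we have $x\le a$. Direct calculation gives
$$
\nu^2=abx^2,\qquad\tfrac12abB\le Mx^2\le abB,\qquad\lambda\delta=\frac{\kappa bx}{32},\qquad\eta=\frac{\lambda\delta}4\le\frac b8 .
$$
In particular, $Mp^2\nu^2e^{\nu^2}\le b^2B^{-1/2+a^3}\to0$. By Lemma 1(b), the total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ tends to zero.

Define
$$
\Gamma_S(d)=\frac{\sum_{i\in S}e^{\lambda d(u_i)}}{p\sum_{i\le M}e^{\lambda d(u_i)}},\qquad\omega_i=\frac{Me^{\lambda T(u_i)}}{\sum_{j\le M}e^{\lambda T(u_j)}},\qquad y=\Gamma_S(T)=\frac1{Mp}\sum_{i\in S}\omega_i .
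$$
The $\omega_i$ have average one. On the event $\mathcal E=\{\|T\|\le w\}$, they are at most $e^{2\lambda w}=B^{1/8}$. This event has probability at least $1-\alpha-o(1)$ under both $\mathbb P_0$ and $\bar{\mathbb P}$. Also,
$$
\frac{B^{1/8}}{Mp}\le\frac{2x^2}{abB^{1/8}}=o(x^2).\tag{4}
$$

**First experiment.** Draw the sample, the estimator and the pivot under $\mathbb P_0$, and draw $S$ independently. Given $T$, the variable $y$ has mean one, and on $\mathcal E$ its variance is at most $B^{1/8}/(Mp)$. By (4) and Chebyshev's inequality,
$$
\Gamma_S(D)=y\ge1-x/2\ge e^{-x}\tag{5}
$$
with probability at least $1-\alpha-o(1)$.

**Second experiment.** Draw $S$ first, and then draw everything else under $\mathbb P_S$. Condition on the sample and the estimator's random numbers. By (3), the indices belong to $S$ independently, with probabilities
$$
\frac{p\Lambda_i}{1-p+p\Lambda_i}\le p\max(\Lambda_i,1)\le p\big(e^\eta+(\Lambda_i-e^\eta)_+\big).
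$$
On $\mathcal E$, the conditional mean of $y$ is therefore at most $e^\eta+W$, where
$$
W=\frac{B^{1/8}}M\sum_i(\Lambda_i-e^\eta)_+ .
$$
Apply the Cauchy–Schwarz inequality and Lemma 1(a), (c), with $t=b\le ns$. This gives
$$
\mathbb E_0W\le B^{1/8}\nu e^{\nu^2/2}B^{-4}=o(x).
$$
Hence $W\le x/2$ with probability tending to one under $\mathbb P_0$, and so under $\bar{\mathbb P}$.

On $\mathcal E$, the conditional variance of $y$ is at most $B^{1/8}/(Mp)$ times its conditional mean. By (4) and Chebyshev's inequality, $y\le e^\eta(1+x)\le e^{\eta+x}$ with probability at least $1-\alpha-o(1)$. In that case $py\le1/2$.

By (2), $D(u_i)=T(u_i)-\delta'1\{i\in S\}$ for a number $\delta'\ge2\delta$. Convexity of the exponential now gives, with the same probability,
$$
\Gamma_S(D)=\frac{ye^{-\lambda\delta'}}{1-py+py\,e^{-\lambda\delta'}}\le ye^{-(1-py)\lambda\delta'}\le e^{x-3\lambda\delta/4}.\tag{6}
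$$

**Comparison.** Let $\epsilon=\sup_F\mathbb P_F(\|D-\xi\|>\delta/8)$. If $\|D-\xi\|\le\delta/8$, then $\Gamma_S(\xi)$ and $\Gamma_S(D)$ differ by a factor of at most $e^{\lambda\delta/4}$. Because $\xi$ is a pivot, the pair $(S,\xi)$ has the same law in the two experiments. By (5) and (6), each of the events
$$
\{\Gamma_S(\xi)\ge e^{-x-\lambda\delta/4}\},\qquad\{\Gamma_S(\xi)\le e^{x-\lambda\delta/2}\}
$$
has probability at least $1-\alpha-\epsilon-o(1)$ under this law. They are disjoint, since $\lambda\delta/x\to\infty$. Thus $\epsilon\ge1/2-\alpha-o(1)$. As $\delta/8=\kappa a\,r_n(w)/16$, this proves Theorem 1(i). ∎

### A.2 The upper bounds

Let $\xi_h$ be the logarithm of the BC-KQD computed from $U_1,\dots,U_n$. Put $V=\max_i|U_{(i)}-i/n|+1/n$. The Dvoretzky–Kiefer–Wolfowitz inequality gives
$$
\mathbb P(V>t)\le Ce^{-cnt^2},\qquad t>0.\tag{7}
$$

**Lemma 2.** *Let $n^{-1/2}\le h\le1$ and $F\in\mathcal F$.*

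*(a) We have $\log\hat q_h^{bc}=g+\xi_h+e_h$, where $\|e_h\|\le L(h+V)$.*

*(b) For $u\in[0,1]$ and $0<t\le1$, we have $\mathbb P(|\xi_h(u)|>t)\le Ce^{-cnht^2}$. Moreover, $\mathbb P\big(\|\xi_h\|>C\sqrt{\log n/(nh)}\big)\le n^{-2}$.*

*Proof.* Write $K_i(u)=K_h(u-i/n)$. By the mean value theorem, $X_{(i+1)}-X_{(i)}=e^{g(z_i)}(U_{(i+1)}-U_{(i)})$ with $|z_i-i/n|\le V$. If $K_i(u)>0$, then $|g(z_i)-g(u)|\le L(h+V)$. The weights are nonnegative, so (a) follows.

For (b), represent the uniform spacings by independent standard exponentials $Y_0,\dots,Y_n$. With $\bar Y=n^{-1}\sum_{i=0}^nY_i$,
$$
e^{\xi_h(u)}=\frac{n^{-1}\sum_{i=1}^{n-1}K_i(u)Y_i}{\psi_h(u)\,\bar Y}.\tag{8}
$$
Bounded variation of $K$ gives
$$
K_i(u)\le\frac Ch,\qquad\Big|\frac1n\sum_iK_i(u)-\psi_h(u)\Big|\le\frac C{nh},\qquad\sum_iK_i(u)^2\le\frac{Cn}h.\tag{9}
$$
We may assume that $nht^2$ exceeds a large constant, so that $C/(nh)$ is small compared with $t$. Bernstein's inequality for the numerator of (8) and for $\bar Y$ then proves the pointwise bound.

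The curve $u\mapsto(K_i(u))_i$ has variation at most $Cn^2$ in $\ell^1$. Choose a maximal set $\mathcal N\subset[0,1]$ whose images are $1/n$-separated. It has at most $Cn^3$ points, and each $u$ has some $\bar u\in\mathcal N$ with $\sum_i|K_i(u)-K_i(\bar u)|\le1/n$. By (9), and since spacings are at most one,
$$
|\xi_h(u)-\xi_h(\bar u)|\le C/(nh)\quad\text{whenever }|\xi_h(\bar u)|\le1.\tag{10}
$$
A union bound over $\mathcal N$ completes the proof. ∎

The next lemma allows a smaller bandwidth at the same half-width, by clipping the rare large fluctuations. It uses the triangular kernel.

**Lemma 3.** *There are constants $C_1,C_2\geq 1$ with the following property. Let $C_2\rho_n\le w\le n^{-1/4}$, $1\le k\le\log n$ and $h=C_1k/(nw^2)$. Then $Lh\le w/25$, and there is a statistic $\check g$ with continuous paths such that, for all $F\in\mathcal F$,*
$$
\mathbb P_F(\|\check g-g\|>w/2)\le2n^{-2},\qquad\check g=g+\check\xi+e_h+R,\qquad\sup_u\mathbb E_FR(u)^2\le Ch^2e^{-2k}.
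$$
*Here $\check\xi$ is the same statistic computed from $U_1,\dots,U_n$. If $k=\log n$, then $\check g=\log\hat q^{bc}_h$ and $R=0$.*

*Proof.* Let $J\ge0$ be the least integer with $2^Jk\ge\log n$. Put
$$
h_j=2^jh,\qquad\hat g_j=\log\hat q^{bc}_{h_j},\qquad\tau_j=2^{-j/4}w/64+3Lh_j .
$$
Writing $[t]_\tau$ for the projection of $t$ onto $[-\tau,\tau]$, define
$$
\check g=\hat g_J+\sum_{j<J}[\hat g_j-\hat g_{j+1}]_{\tau_j}.
$$
We have $h\ge n^{-1/2}$ and $C_1\log n\le nw^2h_J\le2C_1\log n$. Choose $C_1$ large, and then $C_2$ so large that $h_J\le1$ and $Lh_J\le w/25$. By Lemma 2 and (7), both $\|\xi_{h_J}\|$ and $LV$ are at most $w/10$ with probability at least $1-2n^{-2}$. Also $\sum_{j<J}\tau_j\le w/10+3Lh_J$. On that event, $\|\check g-g\|\le3w/10+4Lh_J\le w/2$.

The function $\sigma_j(t)=t-[t]_{\tau_j}$ is 1-Lipschitz and vanishes on $[-\tau_j,\tau_j]$. Put $d_j=\xi_{h_j}-\xi_{h_{j+1}}$. Telescoping gives the stated decomposition, with
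$$
R=\sum_{j<J}\big\{\sigma_j(d_j)-\sigma_j(d_j+e_{h_j}-e_{h_{j+1}})\big\}.
$$
The $j$th term is at most $L(3h_j+2V)$ in absolute value. It vanishes at $u$ unless $|d_j(u)|+2LV>2^{-j/4}w/64$. By Lemma 2(b) and (7), this event has probability at most $C\exp(-cC_1k2^{j/2})$, where $c$ does not depend on $C_1$. We may therefore assume $cC_1\ge4$.

Since $\mathbb EV^4\le Cn^{-2}\le Ch^4$, the Minkowski and Cauchy–Schwarz inequalities give
$$
\big(\mathbb E_FR(u)^2\big)^{1/2}\le Ch\sum_{j\ge0}2^j\exp(-k2^{j/2})\le Che^{-k}.\qquad∎
$$

**The estimator.** Take $h$ and $\check g$ from Lemma 3, with parameters specified below. Let $m=\lceil1/h\rceil$. Let $I$ denote linear interpolation at the points $i/m$, and let $\chi_0,\dots,\chi_m$ be the corresponding hat functions. For $l\ge0$ and $1\le i\le2^lm$, let $\chi_{l,i}$ be the tent of height one on the $i$th cell of the grid with mesh $2^{-l}/m$. Successive midpoint interpolation gives the uniformly convergent expansion
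$$
g-Ig=\sum_{l,i}g_{l,i}\chi_{l,i},\qquad|g_{l,i}|\le L2^{-l}/m .
$$

For a bounded array $v$, define the continuous function
$$
N(v)=\frac w{16}\Big(\sum_iv_i\chi_i+\sum_{l,i}2^{-l/4}v_{l,i}\chi_{l,i}\Big).
$$
Let $\zeta$ be an array of independent variables with density $\cos^2(\pi t/2)$ on $[-1,1]$, independent of the sample. Set
$$
\log\hat q=I\check g+N(\zeta).
$$
We have $\|N(\zeta)\|\le0.46w$ and $\|Ig-g\|\le Lh\le w/25$. By Lemma 3, this estimator has half-width $w$. Its error is
$$
D=I\check\xi+N(\zeta)+IR+Ie_h+(Ig-g).\tag{11}
$$
Under the uniform distribution, the last three terms vanish.

**The coupling.** The square root of the density of $\zeta_i$ is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi/2$. A shift by $t$ therefore moves it by at most $\pi|t|/2$ in $L^2$. Squared Hellinger distance is subadditive over independent coordinates. Hence the total variation distance between the laws of $\zeta+v$ and $\zeta$ is at most $\frac\pi2|v|_2$, where $|v|_2$ is the $\ell^2$ norm.

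Now let $v$ depend on $F$ and on the sample. Maximal coupling, applied conditionally on the sample, gives a copy $\zeta'$ of $\zeta$ that is independent of the sample and satisfies
$$
\mathbb P_F(\zeta'\ne\zeta+v)\le\tfrac\pi2\big(\mathbb E_F|v|_2^2\big)^{1/2}.\tag{12}
$$
The process $\xi=I\check\xi+N(\zeta')$ is a pivot, with the law of $D$ under the uniform distribution.

**Proof of Theorem 1(ii).** Let $B=1/(nw^4)$ and use Lemma 3 with $k=\log B$, so that $h=C_1r_n(w)$. Take $v_i=16R(i/m)/w$ and $v_{l,i}=0$. Then $N(v)=IR$ and
$$
\mathbb E_F|v|_2^2\le Che^{-2k}/w^2\le C(\log B)/B\to0 .
$$
On $\{\zeta'=\zeta+v\}$, equation (11) gives $\|D-\xi\|\le L(2h+V)$. Since $\sqrt n\,h\to\infty$, the claim follows from (7) and (12). ∎

**Proof of Theorem 1(iii).** Use Lemma 3 with $k=1$ and with $n^{-1/4}$ in place of $w$, so that $h=C_1n^{-1/2}$. Keep $w\ge n^{-1/4}$ in the definition of $N$. Take
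$$
v_i=\frac{16}w(R+e_h)(i/m),\qquad v_{l,i}=-\frac{16}w2^{l/4}g_{l,i}.
$$
By (11), $D=I\check\xi+N(\zeta+v)$. Moreover,
$$
\mathbb E_F|v|_2^2\le\frac C{w^2}\Big(mh^2+\frac1m\sum_{l\ge0}2^{-l/2}\Big)\le\frac C{n^{1/2}w^2}.
$$
Now apply (12). ∎

### A.3 Proof of Corollary 1

For the BC-KQD, $D=\xi_h+e_h$ and $Z-Z^U=\sqrt{nh}\,\psi_he^{\xi_h}(e^{e_h}-1)$. Part (i) follows from Lemma 2 and (7).

For (ii), the half-width $w=A\sqrt{\log n/(nh)}$ satisfies the conditions of Theorem 1(i), and $r_n(w)/h\to(1-2\gamma)/A^2$. Define the pivot
$$
\xi=\log\max\Big\{\frac12,\ 1+\frac{Z^*}{\sqrt{nh}\,\psi_h}\Big\}.
$$
The event $\{\|D\|\le w\}$ has probability at least $1-\alpha$, and on it $\|D-\xi\|\le4\|Z-Z^*\|/\sqrt{nh}$. Apply Theorem 1(i). ∎

## B Proof of Theorem 2

### B.1 The upper bounds

The bound on $\Delta_n^{\rm all}$ follows from Theorem 1(iii).

For points and bands, set $\log\hat q=\check g+w\zeta$, where $\check g$ is from Lemma 3 and $\zeta$ is now a single independent uniform variable on $[-1/2,1/2]$. This estimator has half-width $w$.

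Let $A$ be a band with index set $\mathcal U$. The real numbers $t$ with $\check\xi+t\in A$ form the possibly empty interval
$$
\big[\sup\nolimits_{\mathcal U}(t_--\check\xi),\ \inf\nolimits_{\mathcal U}(t_+-\check\xi)\big].
$$
Adding $e_h+R$ to $\check\xi$ moves each endpoint by at most $\sup_{\mathcal U}|e_h+R|$. Conditioning on the sample, we obtain
$$
|\mu_F(A)-\mu_0(A)|\le\frac2w\,\mathbb E_F\sup_{\mathcal U}|e_h+R| .
$$
For bands, take $k=\log n$, so that $R=0$. For points, take $k=1$. In each case the right side is at most $Ch/w\le Ck/(nw^3)$. ∎

### B.2 The lower bounds

I use the distributions of Section A.1. The following lemma eliminates the calibration.

**Lemma 4.** *Consider a procedure with coverage error $\Delta$ over $\mathcal A$. Let $\sum_\theta\pi_\theta\mathbb P_\theta$ be a mixture within total variation distance $\epsilon$ of $\mathbb P_0$. For any sets $A_\theta\in\mathcal A$,*
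$$
\sum_\theta\pi_\theta\,|\mu_\theta(A_\theta)-\mu_0(A_\theta)|\le2\Delta+\epsilon .
$$

*Proof.* Put $\mathrm{err}_F=\sup_{A\in\mathcal A}|\hat\mu(A)-\mu_F(A)|\in[0,1]$. For every outcome, $|\mu_\theta(A_\theta)-\mu_0(A_\theta)|\le\mathrm{err}_\theta+\mathrm{err}_0$. Take the expectation under $\mathbb P_\theta$ and average over $\theta$. The first term contributes at most $\Delta$, and the second at most $\Delta+\epsilon$. ∎

**Points and linear functionals.** Let $s=a/(nw^2)$ with $\sqrt a=\kappa/72$. Let $1\le m\le M$ be such that $x=s\sqrt m/w\le1$. Consider $\theta$ whose first $m$ entries are $\pm1$ and whose other entries are zero, and put $\ell(d)=m^{-1}\sum_i\theta_id(u_i)$.

If $\|T\|\le w$ and the signs are independent and fair, then $\ell(T)$ has conditional mean zero and variance at most $w^2/m$. By Chebyshev's inequality, some fixed $\theta$ satisfies
$$
\mathbb P_0\big(|\ell(T)|\le2w/\sqrt m\big)\ge\tfrac34(1-\alpha)\ge\tfrac12 .\tag{13}
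$$
By (2), $\ell(g_\theta)\ge\delta$. By Pinsker's inequality, $\mathbb P_\theta$ is within total variation distance $\sqrt{nms^3}=\sqrt a\,x$ of $\mathbb P_0$. Lemma 4 then gives, for all $t$,
$$
\mathbb P_0(\ell(T)\le t+\delta)\le\mathbb P_\theta(\ell(D)\le t)+\sqrt a\,x\le\mathbb P_0(\ell(T)\le t)+2\Delta+2\sqrt a\,x .
$$
The interval in (13) is covered by at most $9/(\kappa x)$ intervals of the form $(t,t+\delta]$. Hence $\kappa x/18\le2\Delta+2\sqrt a\,x$, that is, $\Delta\ge\kappa x/72$.

For $w\ge\rho_n$, the choice $m=1$ gives $x=a/(nw^3)$ and proves the bound for points. For $w\ge n^{-1/4}$, the choice $m=M$ gives $x\le1$ and $x\asymp1/(n^{1/2}w^2)$, which proves the bound for linear functionals.

**Bands.** Let $\rho_n\le w\le n^{-1/4}$. For a small constant $a\le1/3$, set
$$
s=\frac{a\log n}{nw^2},\qquad x=\frac sw,\qquad\eta=4\nu\sqrt{\log n}=4\sqrt a\,x\log n .
$$
Then $an^{-1/4}\le x\le a$, $\nu^2=ax^2\log n$ and $n^{0.3}\le M\le n$. By Lemma 1(c),
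$$
\mathbb P_0\big(\max\nolimits_i\Lambda_i>e^\eta\big)\le1/n.\tag{14}
$$

For $0<z\le M^{-3/4}$, give $S$ the weight $\pi_z(S)=z^{|S|}(1+z)^{-M}$. This corresponds to $p=z/(1+z)$. By (3), the mixture has likelihood ratio $\bar\Lambda_z=\prod_i\frac{1+z\Lambda_i}{1+z}$. Since $Mp^2e^{\nu^2}\le n^{-0.1}$, Lemma 1(b) gives
$$
\mathbb E_0|\bar\Lambda_z-1|\le\epsilon,\qquad\epsilon=\sqrt2\,n^{-0.05}\nu=o(x).\tag{15}
$$

Consider the bands $A_{S,t}=\{d:d(u_i)\le t\text{ for }i\in S\}$. Let $\mathcal I_t=\{i:T(u_i)>t\}$, and define
$$
H(z,t)=\sum_S\pi_z(S)\,\mu_0(A_{S,t})=\mathbb E_0(1+z)^{-|\mathcal I_t|}.
$$
By (2), $\mu_S(A_{S,t})\ge\mathbb P_S(S\cap\mathcal I_{t+\delta}=\emptyset)$. Sum over $S$ using (3), and then apply (14) and (15):
$$
\sum_S\pi_z(S)\,\mu_S(A_{S,t})\ge\mathbb E_0\Big[\bar\Lambda_z\prod_{i\in\mathcal I_{t+\delta}}\frac1{1+z\Lambda_i}\Big]\ge H(ze^\eta,t+\delta)-\epsilon-\frac1n .
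$$
Together with Lemma 4, this yields the recursion
$$
H(ze^\eta,t+\delta)\le H(z,t)+2\Delta+2\epsilon+1/n.\tag{16}
$$

Start at $(z_0,t_0)=(M^{-7/8},-2w)$ and apply (16) $k$ times, where $k=\lceil3w/\delta\rceil\le12/(\kappa x)$. For $a$ small enough,
$$
k\eta\le48\kappa^{-1}\sqrt a\,\log n\le\tfrac18\log M,
$$
so $z$ never exceeds $M^{-3/4}$.

On $\{\|T\|\le w\}$, the set $\mathcal I_t$ contains all indices at the start and is empty at the end. The final value of $H$ is thus at least $1-\alpha$. Its initial value is at most $\alpha+(1+M^{-7/8})^{-M}=\alpha+o(1)$. Since $k(2\epsilon+1/n)=o(1)$, we obtain $2k\Delta\ge1-2\alpha-o(1)$, uniformly in $w$. Hence $\Delta\ge cx=ca\log n/(nw^3)$. ∎

## C Proof of Theorem 3

I use two published results.

- By Komlós et al. (1976), the exponentials in (8) can be coupled with independent standard normals $Y_i'$ so that $\max_{j\le n}|\sum_{i=1}^j(Y_i-1-Y_i')|\le C\log n$ with probability at least $1-n^{-2}$.
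- By Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1), a centered Gaussian vector $G$ in $\mathbb R^m$, $m\ge3$, with variances at least $\sigma^2$, satisfies $\mathbb P(G\le y+t)-\mathbb P(G\le y)\le C(t/\sigma)\sqrt{\log m}$ for all $y\in\mathbb R^m$ and $t>0$.

**Gaussian approximation.** Add the points $v_j=2jh$, $1\le j\le\lfloor1/(4h)\rfloor$, to the net $\mathcal N$ of Lemma 2, and set $\bar v_j=v_j$. For $u\in\mathcal N$, let
$$
G(u)=\frac1{n\psi_h(u)}\sum_iK_i(u)Y_i' .
$$
At most $nh+1$ weights are nonzero, so (9) and the Cauchy–Schwarz inequality give $\operatorname{Var}G(u)\asymp1/(nh)$.

The following bounds hold together with probability at least $1-1/n$. By summation by parts, the numerator of (8) divided by $\psi_h(u)$ is $1+G(u)+O(\log n/(nh))$, uniformly on $\mathcal N$. Also $\max_{\mathcal N}G^2\le C\log n/(nh)$ and $|\log\bar Y|\le C\sqrt{\log n/n}$. Using (10) and $h\ge\sqrt{\log n/n}$, we obtain
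$$
\mathbb P\Big(\sup_u|\xi_h(u)-G(\bar u)|>\beta\Big)\le\frac1n,\qquad\beta=C_3\sqrt{\log n/n},\tag{17}
$$
where $C_3$ depends only on $K$.

**Upper bounds.** The upper bound on the half-width follows from Lemma 2 and (7).

For every $F\in\mathcal F$, (17) and Lemma 2(a) give $\sup_u|D(u)-G(\bar u)|\le Ch$ with probability at least $1-2/n$. For a band $A$, the event that $u\mapsto G(\bar u)$ lies in $A$ has the form $\{(G,-G)\le y\}$. Both $\mu_F(A)$ and $\mu_0(A)$ therefore lie between
$$
\mathbb P\big((G,-G)\le y-Ch\big)-2/n\quad\text{and}\quad\mathbb P\big((G,-G)\le y+Ch\big)+2/n .
$$
Nazarov's inequality gives $\Delta\le C\sqrt{nh^3\log n}$.

**Lower bounds.** The $G(v_j)$ are independent, and their number lies between $n^{1/4}$ and $n$. Let $\sigma_j^2$ be their variances, and let $\Psi(t)=\prod_j\Phi(t/\sigma_j)$ be the distribution function of their maximum. Its median satisfies $t^*\asymp\sqrt{\log n/(nh)}$. By (17),
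$$
\mathbb P_0(\|D\|\le t^*-\beta)\le1/2+1/n<1-\alpha .
$$
Since $\beta=o(t^*)$, this proves the lower bound on the half-width.

Next, take $F\in\mathcal F$ with $g(u)=\pi^{-1}Lh\,(1-\cos(\pi u/h))$. Then $g(v_j)=0$. Jensen's inequality and the proof of Lemma 2(a) give
$$
D(v_j)-\xi_h(v_j)\ge\frac{\sum_iK_i(v_j)Y_i\,g(i/n)}{\sum_iK_i(v_j)Y_i}-LV .
$$
Apply Lemma 2(b) to $K$ and to the kernel proportional to $K(t)(1-\cos\pi t)$. It shows that the ratio is at least $ch$ for all $j$, with probability at least $1-2n^{-2}$. Choose the constant in the lower limit for $h$ large enough. By (7), there is then $c_1>0$ such that $D(v_j)\ge\xi_h(v_j)+2\beta+c_1h$ for all $j$, with probability at least $1-1/n$.

For the band $A=\{d:\max_jd(v_j)\le t^*+\beta\}$, (17) now yields
$$
\mu_0(A)-\mu_F(A)\ge\tfrac12-\Psi(t^*-c_1h)-3/n .
$$
The inequalities $\Phi'(t)\ge t(1-\Phi(t))$ and $(1-\Phi)/\Phi\ge-\log\Phi$ give
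$$
(\log\Psi)'(t^*)\ge\frac{t^*\log2}{\max_j\sigma_j^2}\ge c\sqrt{nh\log n}.
$$
Since $\log\Psi$ is concave, $\Psi(t^*-c_1h)\le\frac12\exp(-c\sqrt{nh^3\log n})$. Finally, $n^{-1/2}\le nh^3\log n\le1$, so $\Delta\ge c\sqrt{nh^3\log n}$. ∎
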